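\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{\bf Universal ratios of characteristic polynomials\\ at the hard edge without unitary invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaged ratios of characteristic polynomials are known to be universal at the hard edge of invariant chiral ensembles. We prove that they have the same limit for $N\times(N+\nu)$ matrices with independent, identically distributed entries, with $\nu$ fixed. The entries $\xi$ have mean zero and variance one, may be discrete, and are either real or complex with $\E\xi^2=0$. For $L$ determinants in the numerator and $M$ in the denominator, the normalized average converges to the limit of the Gaussian ensemble of the same symmetry. No further assumption is needed if $L\le M+1$. Otherwise we require $\E|\xi|^{2(L-M)}<\infty$, which is necessary for the average to exist. When the fourth moment is also finite, we determine the normalization: it differs from the Gaussian one by an explicit exponential of the fourth cumulant.
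\end{abstract}

\section{Introduction}\label{intro}

Averages of ratios of characteristic polynomials generate the resolvent correlation functions of Random Matrix Theory. In the chiral ensembles they are also the partition functions of a model of Quantum Chromodynamics with $L$ fermionic and $M$ bosonic quarks. For the chiral Gaussian Unitary Ensemble their microscopic limit at the origin, or hard edge, is a determinant of Bessel functions \cite{SV,FA}. Nothing in the applications singles out a Gaussian distribution, so one has to know for which ensembles this limit remains valid.

Akemann and Fyodorov \cite{AF} studied the question for unitary invariant measures with a polynomial potential and a spectrum on one interval. Starting from the exact formula of \cite{FS}, they derived universality at the hard edge, in the bulk and at the soft edge by a partly heuristic argument. Riemann--Hilbert proofs were given in the bulk by Strahov and Fyodorov \cite{SF} and at the origin by Vanlessen \cite{V}. The other Dyson classes were studied in \cite{BoS}. The conditions on the weight were much weakened in \cite{BrS} for ratios in the bulk, and in \cite{ELW} for the Christoffel--Darboux kernel, hard edge included. All these works concern ensembles with an explicit joint density of eigenvalues.

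No such density is available when the matrix elements are independent and not Gaussian. Two kinds of results are then known. The first concerns \emph{products} of characteristic polynomials, which are polynomials in the entries. K\"osters \cite{Ko} treated two factors, also at the hard edge, assuming four moments. More factors were treated by Shcherbina \cite{Sh} in other parts of the spectrum, and by Afanasiev \cite{Af} for non-Hermitian matrices. In these works the fourth moment enters through a constant prefactor. The second kind concerns convergence \emph{in distribution}. Tao and Vu \cite{TV} proved that the smallest singular values are universal when a moment of high order is finite. We refer to \cite{CL} for sparse matrices, to \cite{Vi} for a related random determinant, and to \cite{PF} for estimates under two moments.

Neither kind of result determines the averaged ratios. Inverse determinants are not polynomials, and they favor nearly singular matrices. Moreover, for $L\ne M$ the average contains a net power of the determinant, whose logarithm fluctuates more and more as $N$ grows. One therefore has to understand matrices that are atypical for the original ensemble.

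Here we extend the hard edge theorem of \cite{AF} to chiral matrices with independent, identically distributed entries of mean zero and variance one. The entries are real, or complex with vanishing mean square. All $L$ and $M$ are allowed, and so are non-integer powers. The only further assumption is the moment condition that makes the average finite. With a finite fourth moment we also find the normalization, which extends the prefactor known for products to arbitrary ratios. The bulk and the soft edge are not treated.

We absorb the net power of the determinant into the measure. The entries then become dependent, but the conditional law of a few rows given all others can still be controlled, for either sign of the power. This is the main new step. We combine it with the idea of Tao and Vu \cite{TV} of projecting a few rows onto the kernel of the remaining ones, where the central limit theorem produces a small Gaussian matrix. For the normalization we build up the determinant row by row, as in Girko's method of perpendiculars \cite{Gi,NV,BPZ}.

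Sect.~\ref{defs} introduces the model and states the two theorems. The estimates at finite $N$ are derived in sect.~\ref{finite}. In sect.~\ref{univ} we take the large-$N$ limit, first for the mass dependence and then for the normalization. Sect.~\ref{con} contains some open problems.

\section{Definitions}\label{defs}

Let $\xi$ be a random variable with
\begin{equation}\label{xi}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad\text{and either $\xi$ real $(\beta=1)$ or $\E\xi^2=0$ $(\beta=2)$.}
\end{equation}
We fix an integer $\nu\ge0$, put $n=N+\nu$, and let $X$ be the $N\times n$ matrix of independent copies of $\xi$. A superscript $G$ refers to Gaussian $\xi$ with the same $\beta$. The smallest eigenvalues of $XX^\dagger$ are of order $1/N$, so in microscopic variables our object is
\begin{equation}\label{KN}
\cK_N(z_1,\dots,z_J)=\E\prod_{j=1}^J\det(z_j+NXX^\dagger)^{\gamma_j},\qquad p=\sum_{j=1}^J\gamma_j .
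\end{equation}
The exponents are fixed complex numbers whose sum $p$ is real. Powers are defined eigenvalue by eigenvalue with the principal branch. We allow $z_j\in\mathbb C\setminus(-\infty,0]$, and any $z_j\in\mathbb C$ if $\gamma_j$ is a non-negative integer. The ratios of \cite{AF} are the special case
\begin{equation}\label{ratio}
\cK_N(a;b)=\E\,\frac{\prod_{i=1}^L\det(a_i+NXX^\dagger)}{\prod_{i=1}^M\det(b_i+NXX^\dagger)},\qquad p=L-M .
\end{equation}
We normalize by $\cZ_N=\cK_N(1,\dots,1)=\E\det(1+NXX^\dagger)^p$ and assume
\begin{equation}\label{mom}
\E|\xi|^{2p}<\infty\qquad\text{if } p>1 .
\end{equation}
This condition cannot be weakened. If $x_i$ denote the rows of $X$, then
\[
1+N|X_{11}|^2\le\det(1+NXX^\dagger)\le\prod_i(1+N|x_i|^2),
\]
so eq.~(\ref{mom}) is equivalent to $\cZ_N<\infty$. For $z_j$ off the cut, the modulus of the integrand in eq.~(\ref{KN}) is comparable at fixed $N$ to $\det(1+NXX^\dagger)^p$. Hence eq.~(\ref{mom}) is also equivalent to the absolute convergence of that average.

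\begin{theorem}\label{T1}
Assume eqs.~(\ref{xi}) and (\ref{mom}). As $N\to\infty$, $\cK_N/\cZ_N$ converges locally uniformly in $z_1,\dots,z_J$ to a function $\cK$ that depends on the law of $\xi$ only through $\beta$. For $\beta=2$ and the ratios (\ref{ratio}), $\cK(a;b)=\cD(a;b)/\cD(1,\dots,1)$ with
\begin{equation}\label{Bessel}
\cD(a;b)=\frac1{\Delta_L(a)\Delta_M(b)}
\det\begin{pmatrix}
\big[a_i^{(j-\nu)/2}I_{\nu+j}(2\sqrt{a_i})\big]_{i\le L}\\[1mm]
\big[(-1)^jb_i^{(j+\nu)/2}K_{\nu+j}(2\sqrt{b_i})\big]_{i\le M}
\end{pmatrix}_{j=0,\dots,L+M-1}.
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and $\cD$ is extended to coinciding arguments by continuity.
\end{theorem}

\begin{theorem}\label{T2}
Assume in addition $\E|\xi|^4<\infty$, and let $\kappa=\E|\xi|^4-1-2/\beta$. Then
\begin{equation}\label{norm}
\lim_{N\to\infty}\cZ_N/\cZ_N^G=e^{\kappa p(p-1)/2}.
\end{equation}
Consequently $\cK_N/\cK_N^G\to e^{\kappa p(p-1)/2}$ wherever $\cK\neq0$.
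\end{theorem}

Eq.~(\ref{Bessel}) is the Gaussian expression of \cite{SV,FA}. On the two sides of the negative axis $I$ and $K$ turn into the Bessel and Hankel functions of \cite{AF}.

Below, $c$ and $C$ are positive constants that may depend on $\nu$, $p$ and the law of $\xi$, but not on the matrix sizes. We put $q=\max(-p,0)$ and $\delta=1/(2q+2)$.

\section{Resolvent estimates at finite $N$ in the presence of the determinant}\label{finite}

In this section we bound the resolvent on the microscopic scale under the measure weighted by $\det(1+NXX^\dagger)^p$. Only eqs.~(\ref{xi}) and (\ref{mom}) are assumed.

\subsection{Quadratic forms}

We use two standard tools. The first is a pair of moment inequalities \cite{dG}. For independent copies $\eta_a$ of a centered variable, vectors $v_a$, a Hermitian matrix $H$ and $t\ge2$, the $L^t$ norms satisfy
\begin{equation}\label{MZ}
\Big\|\sum_a\eta_av_a\Big\|_t\le C_t\|\eta\|_t\Big(\sum_a|v_a|^2\Big)^{1/2},\qquad
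\Big\|\sum_{a\ne b}H_{ab}\eta_a\bar\eta_b\Big\|_t\le C_t\|\eta\|_t^2(\tr H^2)^{1/2}.
\end{equation}
The second is Talagrand's inequality \cite{Ta}: a convex $1$-Lipschitz function of independent variables bounded by $\Lambda$ differs from its median by more than $t$ with probability at most $4e^{-ct^2/\Lambda^2}$.

\begin{lemma}\label{L1}
Let $x$ be a row of independent copies of $\xi$, let $H\ge0$ be nonzero, and let $0<\ep<1$. The following hold uniformly in $H$ and in the dimension.

(a) If $H\le1$, then $\Pb(xHx^\dagger\le(1-\ep)\tr H)\le C_\ep e^{-c_\ep\tr H}$.

(b) The variables $(xHx^\dagger/\tr H)^{\max(p,1)}$ are uniformly integrable, and $\Pb(xHx^\dagger\ge\frac12\tr H)\ge c$.

(c) $\E|xHx^\dagger-\tr H|\le\ep\tr H+C_\ep(\tr H^2)^{1/2}$.
\end{lemma}

\begin{proof}
(a) Choose $\Lambda$ so that $\Pb(|\xi|>\Lambda)\le\ep/8$ and the variance of $\xi$ given $|\xi|\le\Lambda$ is at least $1-\ep/4$. Let $I=\{a:|x_a|>\Lambda\}$. By Hoeffding's inequality, $\sum_{a\in I}H_{aa}\le\frac\ep4\tr H$ except with probability $e^{-c_\ep\tr H}$. Condition on such an $I$ and on the entries in it. The conditional mean of $xHx^\dagger$ is then at least $(1-\ep/2)\tr H$. Talagrand's inequality applies to $|xH^{1/2}|$, whose median is therefore within $C\Lambda$ of its $L^2$ norm. This gives (a).

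(b), (c) Put $t=2\max(p,1)$. Write $\xi=\xi'+\xi''$ with both terms centered, $\xi'$ bounded, and $\|\xi''\|_t$ as small as we wish. By eq.~(\ref{MZ}), $xH^{1/2}/\sqrt{\tr H}$ is the sum of a vector bounded in $L^{2t}$ and a vector small in $L^t$. This proves uniform integrability. The lower bound in (b) follows because $xHx^\dagger/\tr H$ has mean one. For (c) we use the same splitting and the bound $C_\ep\tr H^2$ on the variance of $x'Hx'^\dagger$.
\end{proof}

\subsection{Adding rows and columns}

For a matrix $Y$ of size $m\times n'$ we define
\begin{equation}
G_Y(w)=w(w+NYY^\dagger)^{-1},\qquad R_Y(w)=w(w+NY^\dagger Y)^{-1},\qquad S_Y(w)=\tr G_Y(w).
\end{equation}
The argument is omitted when $w=1$. For $w\ge1$ we have
\begin{equation}\label{basic}
\tr R_Y(w)=n'-m+S_Y(w),\qquad 0\le R_Y\le R_Y(w)\le1,\qquad R_Y(w)\le wR_Y,
\end{equation}
and the same inequalities hold for $G_Y$.

Let $Y'$ be obtained from $Y$ by appending a block $B$ of $r$ rows. Schur's formula gives
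\begin{align}
\det(z+NY'Y'^\dagger)&=\det(z+NYY^\dagger)\,\det\big(z+NBR_Y(z)B^\dagger\big),\label{Sdet}\\
G_{Y'}(w)\big|_{\text{rows of }B}&=w\big(w+NBR_Y(w)B^\dagger\big)^{-1}.\label{Sblock}
\end{align}
The difference $R_Y(w)-R_{Y'}(w)$ lies between $0$ and $1$ and has rank at most $r$. Hence
\begin{equation}\label{inter}
R_{Y'}(w)\le R_Y(w),\qquad 0\le S_{Y'}(w)-S_Y(w)\le r .
\end{equation}
By eq.~(\ref{Sblock}) with $r=1$, each diagonal entry of $G$ increases when other rows are appended. The formulas for columns follow by taking adjoints, which exchanges $G$ and $R$.

Let $X_m$ consist of the first $m\le N$ rows of $X$. We introduce $\cZ_{N,m}=\E\det(1+NX_mX_m^\dagger)^p$ and the probability measures
\begin{equation}
d\Q_m^\theta\ \propto\ \det(1+NX_mX_m^\dagger)^p\,e^{\theta S_{X_m}}\,d\Pb .
\end{equation}
They are invariant under permutations of rows and of columns. The auxiliary parameter $\theta$ ranges over an arbitrary bounded interval, on which the constants may depend. For $\theta=0$ we write $\Q_m$ and $\E_m$. Under $\Q_m^\theta$, the symbols $G,R,S$ without a matrix subscript refer to $X_m$.

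Single out the row $x=x_i$ of $X_m$, call the remaining matrix $Y$, and put
\begin{equation}\label{fV}
f=\frac1{NG_{ii}}=\frac1N+xR_Yx^\dagger,\qquad V=\frac f{\E_xf}=\frac{f}{N^{-1}+\tr R_Y}\ \ge\ cN^{-2}.
\end{equation}
Here $\E_x$ and $\Pb_x$ refer to integration over $x$ alone with its original product law. Let $\rho$ be the density, with respect to $\Pb_x$, of the conditional law of $x$ under $\Q_m^\theta$. We have $\E_xV^p\ge c$, by Jensen's inequality if $p\le0$ and by Lemma~\ref{L1}(b) if $p>0$. Eqs.~(\ref{Sdet}) and (\ref{inter}) thus give
\begin{equation}\label{rho}
\rho\le CV^p .
\end{equation}
For any event $E$ and any $t>0$, it also follows from the definition of $\rho$ that
\begin{equation}\label{transfer}
\Q^\theta_m(E)\le\Q^\theta_m(E,\ \rho>t)+t\sup_Y\Pb_x(E).
\end{equation}
The same statements hold for the column $y$ with index $a$, where now $f=1/(NR_{aa})=N^{-1}+y^\dagger G_Yy$.

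\subsection{Bounds on the resolvent}

To bound $G_{ii}$ we must show that $xR_Yx^\dagger$ is rarely small. Lemma~\ref{L1}(a) needs a large trace, whereas $\tr R_Y$ is of order one for nearly square $Y$. We therefore pass to a larger mass $w$, and first show that the trace grows with it.

\begin{lemma}\label{L2}
There is a constant $\Lambda_0\ge8$ such that, with $w_j=\Lambda_0j^{2q+2}$,
\begin{equation}
\Q_m^\theta\big(\tr R(w_j)<j\big)\le e^{-j}\qquad\text{for all } m\le N \text{ and all integers } 1\le j\le N/8 .
\end{equation}
\end{lemma}

\begin{proof}
Write $w=w_j$. On the event in question $m>n-j$ and $S(w)<j$, by eq.~(\ref{basic}). So at least half of the rows satisfy $G_{ii}(w)\le4j/N$. A uniformly chosen set of $j$ rows consists of such rows with probability at least $4^{-j}$. By symmetry it suffices to prove $\Q_m^\theta(E)\le(4e)^{-j}$ for
\[
E=\{\tr R(w)<j,\ \ G_{ii}(w)\le4j/N\text{ for each of the last $j$ rows}\}.
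\]
Let $B$ be the block of these rows and $Y=X_{m-j}$. On $E$, eqs.~(\ref{Sblock}) and (\ref{inter}) give $\tr R_Y(w)\le2j$ and
\begin{equation}\label{large}
x_iR_Y(w)x_i^\dagger\ge w\Big(\frac1{4j}-\frac1N\Big)\ge\frac w{8j}\qquad\text{for every row $x_i$ of $B$.}
\end{equation}
Fix $Y$ with $\tr R_Y(w)\le2j$. Under the product law the $j$ events (\ref{large}) are independent. By Markov's inequality each has probability at most $16j^2/w$. Under $\Q_m^\theta$ the conditional density of $B$ is at most
\[
e^{|\theta|j}\,\frac{(\det A)^p}{\E_B(\det A)^p},\qquad A=N^{-1}+BR_YB^\dagger .
\]

Suppose $p<0$. The matrix $A^{-1}$ is a block of $NG$, and $G\le G(w)$. Hadamard's inequality gives $\det A^{-1}\le(4j)^j$ on $E$, and also $\E_B\det A\le(3j)^j$. By Jensen's inequality the density on $E$ is at most $e^{|\theta|j}(12j^2)^{qj}$. Hence $\Q_m^\theta(E)\le(C/\Lambda_0)^j$.

Suppose $p\ge0$, and put $\tau=\tr R_Y\ge j$. We append the rows of $B$ one at a time. Each lowers the trace of $R$ by at most one, so eq.~(\ref{Sdet}) and Lemma~\ref{L1}(b) give
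\[
\E_B(\det A)^p\ge c^j\prod_{i=0}^{j-1}(\tau-i)^p\ge c^j(\tau/e)^{pj}.
\]
By Hadamard's inequality the density is at most $C^j\prod_i(1+x_iR_Yx_i^\dagger/\tau)^p$. The factors are independent and uniformly integrable, and each is integrated over an event of probability at most $16/\Lambda_0$. Hence $\Q^\theta_m(E)\le\ep^j$, where $\ep\to0$ as $\Lambda_0\to\infty$.

In both cases a large $\Lambda_0$ gives the claim.
\end{proof}

\begin{lemma}\label{L3}
For all $1\le m\le N$,
\begin{align}
\Q_m^\theta(NG_{11}>u)&\le Ce^{-cu^\delta}\qquad\text{for } u\ge1,\label{rowtail}\\
\Q_m(NR_{11}>u)&\le Ce^{-cu^\delta}\qquad\text{for } u\ge C(1+n-m)^{1/\delta},\label{coltail}\\
\E_m\,e^{\theta S}&\le C_\theta\qquad\qquad\ \text{for every }\theta>0.\label{expS}
\end{align}
\end{lemma}

\begin{proof}
Since $G_{11}\le1$, we may assume that $u$ is large and $u\le N$. Let $j$ be the largest integer with $w_j\le u$. Then $cu^\delta\le j\le N/8$. We remove the first row, use the notation (\ref{fV}), and put $\tau=\tr R_Y(w_j)$. By Lemma~\ref{L2} and eq.~(\ref{inter}), $\tau\ge j$ except with probability $e^{-j}$.

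Fix such a $Y$ and consider the event $u<1/f\le2u$. On it $xR_Y(w_j)x^\dagger\le w_jf\le1\le\tau/2$. By Lemma~\ref{L1}(a) its $\Pb_x$-probability is at most $Ce^{-c\tau}$. Since $\tau/u\le\E_xf\le2\tau$, on this event $1/(4u\tau)\le V\le1$, and thus $\rho\le C(u\tau)^q$. Altogether
\[
\Q_m^\theta(u<NG_{11}\le2u)\le e^{-j}+Cu^qe^{-cj}.
\]
Summing over dyadic multiples of $u$ proves eq.~(\ref{rowtail}).

For eq.~(\ref{coltail}) we remove a column instead. The restriction on $u$ ensures $j\ge2(n-m)$. Then $\tau=\tr G_Y(w_j)\ge S(w_j)\ge j/2$ except with probability $e^{-j}$, and the rest is unchanged.

Finally, $\partial_\theta\log\E_me^{\theta S}$ is the mean of $S$ under $\Q_m^\theta$. This is at most the mean of $NG_{11}$, which is bounded by eq.~(\ref{rowtail}). Integration in $\theta$ gives eq.~(\ref{expS}).
\end{proof}

\subsection{Matrices with many missing rows}

Once sufficiently many rows are removed, the resolvent ceases to fluctuate. We need this also when the removed rows still take part in the weight.

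\begin{lemma}\label{L4}
Let $1\le l\le m\le N$ and $k=n-l\ge1$, and put $g_{ij}=kN(G_{X_l})_{ij}$. Uniformly in $l,m,N$:

(a) $\Q_m(g_{11}>2)\le Ce^{-ck}$. For every $t\ge1$, $\E_mg_{11}^t\le C_t$ and $\E_mS_{X_l}^t\le C_tk^{-t}$.

(b) For $l\ge2$, $\E_m|g_{11}-1|+\E_m|g_{12}|^2\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $x$ be the first row and $\rho$ its conditional density under $\Q_m$. Let $R'$ be the matrix $R$ of $X_l$ with this row deleted. Then
\begin{equation}\label{g11}
g_{11}=\frac k{N^{-1}+xR'x^\dagger},\qquad k+1\le\tr R'\le k+1+S .
\end{equation}

(a) Lemma~\ref{L1}(a) gives $\Pb_x(g_{11}>2)\le Ce^{-ck}$. If $p\ge0$, then on this event $f\le k$ while $\E_xf\ge1$, so that $\rho\le Ck^p$. If $p<0$, we have
\begin{equation}\label{rhoneg}
\rho\le C\big(NG_{11}\,(n-m+2+S)\big)^q,
\end{equation}
and thus $\E_m\rho\le Ck^q$ by Lemma~\ref{L3}. In either case eq.~(\ref{transfer}) yields the first claim. The moments of $g_{11}$ are then bounded by using $g_{11}\le kNG_{11}$, eq.~(\ref{rowtail}) and the Cauchy--Schwarz inequality. Those of $kS_{X_l}=N^{-1}\sum_ig_{ii}$ follow.

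(b) We have $\Q_m(\rho>t)\to0$ uniformly as $t\to\infty$. For $p\ge0$ this follows from eq.~(\ref{rho}) and Lemma~\ref{L1}(b). For $p<0$ it follows from eq.~(\ref{rhoneg}), Lemma~\ref{L3} and, when $m<n$, part (a) with $l=m$. By eq.~(\ref{transfer}), events of uniformly small $\Pb_x$-probability therefore have small $\Q_m$-probability. Lemma~\ref{L1}(c) and eq.~(\ref{g11}) now give $g_{11}\to1$ in probability.

Next let $R''$ belong to $X_l$ with the first two rows deleted, and put $A_{ij}=\delta_{ij}/N+x_iR''x_j^\dagger$ for $i,j\le2$. By eq.~(\ref{Sblock}), $(g_{ij})_{i,j\le2}=kA^{-1}$. Since $A_{11}\ge k/g_{11}$,
\[
|g_{12}|^2=g_{11}g_{22}\frac{|A_{12}|^2}{A_{11}A_{22}}\le\frac{g_{11}^2g_{22}}k\,\frac{|A_{12}|^2}{A_{22}} .
\]
The last fraction has $\E_x$-mean at most one, so it is bounded in $\Q_m$-probability. Thus $g_{12}\to0$ in probability. The moment bounds of (a), together with $|g_{12}|^2\le g_{11}g_{22}$, give convergence of the means.
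\end{proof}

\section{Universality}\label{univ}

We now separate the last $s$ rows $B$ of $X$ from $Y=X_{N-s}$. We shall see that the mass dependence is carried by an $s\times(s+\nu)$ matrix that is asymptotically Gaussian. Throughout this section $o(1)$ refers to the iterated limit $\lim_{s\to\infty}\limsup_{N\to\infty}$ of the modulus.

\subsection{Reduction to a small Gaussian matrix}\label{red}

Let $\cG$ be the set of $Y$ with
\begin{equation}\label{good}
|sS_Y-1|\le\ep_s,\qquad s\|G_Y\|\le\ep_s,\qquad\max_a(R_Y)_{aa}\le N^{-1/2}.
\end{equation}
If $\ep_s\to0$ slowly enough, $\cG$ has probability $1-o(1)$ under both $\Q_{N-s}$ and $\Q_N$. For the first two conditions this follows from Lemma~\ref{L4} with $k=s+\nu$, because $k^2\tr G_Y^2=N^{-2}\sum_{ij}|g_{ij}|^2$. By eq.~(\ref{coltail}), the third fails under $\Q_{N-s}$ with a probability smaller than any power of $1/N$. The same is then true under $\Q_N$. Indeed, the relative density of the two laws of $Y$ is proportional to $\E_B\det(N^{-1}+BR_YB^\dagger)^p$. This determinant lies between $N^{-s}$ and $\prod_i(1+|x_i|^2)$, so for fixed $s$ the expectation lies between two powers of $N$.

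Let $P$ be the projection onto $\ker Y$ and $D=R_Y-P$, so that $PD=0$. On $\cG$ we have $\|G_Y\|<1$. Hence $P$ has rank $s+\nu$, and the nonzero eigenvalues of $D$ are those of $G_Y$. We define the $s\times s$ matrices
\begin{equation}
\Sigma=sBPB^\dagger,\qquad\Gamma=\frac sN+sBDB^\dagger,\qquad T=(1+\Sigma)^{-1},\qquad\Theta=T^{1/2}(\Gamma-1)T^{1/2}.
\end{equation}
Let $\chi\in[0,1]$ be a continuous function of $\tr(\Sigma+\Gamma)^{-1}$ that equals $1$ up to a large number $\Lambda$ and vanishes beyond $2\Lambda$. By eq.~(\ref{Sblock}) this trace is the average of $NG_{ii}$ over the rows of $B$. Hence $\Q_N(\chi\ne1)\le C/\Lambda$.

Let $h(\Sigma,\Gamma)$ be continuous with $|h|\le1$. It may depend on $s$. Eq.~(\ref{Sdet}) gives the exact relation
\begin{equation}\label{exact}
\cZ_N\,\E_N[1_\cG\,\chi h]=(N/s)^{ps}\cZ_{N,N-s}\ \E_{N-s}\Big[1_\cG\,\E_B\big(\chi h\det(\Sigma+\Gamma)^p\big)\Big].
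\end{equation}
We evaluate the inner expectation in two steps.

\medskip
\emph{The block $B$ may be replaced by a Gaussian one.} Fix $s$, take any sequence of $Y\in\cG$ with $N\to\infty$, and let $0<\eta<1$. The number of eigenvalues of $R_Y$ above $\eta$ is bounded. Their unit eigenvectors satisfy $|v_a|^2\le(R_Y)_{aa}/\eta\to0$, and are taken real if $\beta=1$. By Lindeberg's theorem and eq.~(\ref{xi}), the components of the rows of $B$ along these vectors converge to independent standard Gaussians.

Let $D'$ be the part of $D$ with eigenvalues at most $\eta$. Then $\tr D'^2\le\eta\tr D$. By Lemma~\ref{L1}(c) and $\E|x_iD'x_j^\dagger|^2=\tr D'^2$ for $i\ne j$, the matrix $BD'B^\dagger-\tr D'$ tends to zero in $L^1$ as $\eta\to0$, uniformly in $N$. This holds for Gaussian $B$ as well. The laws of $(\Sigma,\Gamma)$ for the two choices of $B$ are tight, and we conclude that they have the same limits along subsequences.

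The function $\chi h\det(\Sigma+\Gamma)^p$ is continuous on pairs of non-negative matrices. For $p<0$ it is bounded, owing to $\chi$. For $p\ge0$ its modulus is at most $\prod_i(s/N+sx_iR_Yx_i^\dagger)^p$, a product of independent uniformly integrable variables. The replacement therefore changes its expectation by an amount that vanishes as $N\to\infty$, uniformly on $\cG$.

\medskip
\emph{For Gaussian $B$, the matrix $\Gamma$ may be replaced by the identity.} Now $\Sigma$ and $\Gamma$ are independent, and $\Sigma=sWW^\dagger$ with $W$ a Gaussian matrix of size $s\times(s+\nu)$. Since $\det(\Sigma+\Gamma)=\det(1+\Sigma)\det(1+\Theta)$,
\begin{equation}\label{gauss}
\E^G_B\big(\chi h\det(\Sigma+\Gamma)^p\big)=\cZ_s^G\ \widetilde\E\big[\chi h\det(1+\Theta)^p\big].
\end{equation}
Under $\widetilde\E$ the matrix $W$ has the weighted law $\Q^G_s$ of the Gaussian model with $s$ in place of $N$. The matrix $\Gamma$ is independent of it and keeps its law. In particular $T$ is the resolvent $G$ of that model, and sect.~\ref{finite} applies. Let $t_1\ge t_2\ge\dots$ be its eigenvalues. By interlacing, $\sum_{i>l}t_i$ is at most the value of $S$ after $l$ rows are deleted. Eq.~(\ref{expS}) and Lemma~\ref{L4}(a) thus give
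\begin{equation}\label{Tb}
\widetilde\E\,e^{\theta\tr T}\le C_\theta,\qquad\widetilde\E\sum_{i>l}t_i\le C/l .
\end{equation}

We work in the eigenbasis of $T$, which does not affect the law of $\Gamma$. On $\cG$ its entries have mean $(s/N+sS_Y)\delta_{ij}=(1+o(1))\delta_{ij}$ and variance at most $2s^2\tr D^2=o(1)$. The diagonal entries are independent and have bounded moments of all orders.

Let $\Pi$ project onto the first $l$ basis vectors, let $H=T^{1/2}\Gamma T^{1/2}\ge0$, and write $\|\cdot\|_{\rm tr}$ for the trace norm. We have
\[
\|H-\Pi H\Pi\|_{\rm tr}\le2\big(\tr H\cdot\tr(1-\Pi)H\big)^{1/2},
\]
and by eq.~(\ref{Tb}) the right side has mean at most $C/\sqrt l$. The same bound holds for $T$. Since $\Theta=H-T$ and $\widetilde\E\|\Pi\Theta\Pi\|_{\rm tr}=o(1)$ for fixed $l$, we obtain
\begin{equation}\label{Theta}
\widetilde\E\|\Theta\|_{\rm tr}=o(1)\qquad\text{uniformly on }\cG .
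\end{equation}
Hence $\det(1+\Theta)\to1$ in probability. Also $\tr(\Sigma+\Gamma)^{-1}=\tr T(1+\Theta)^{-1}$, so that $\chi=1$ except with probability $C/\Lambda+o(1)$.

It remains to check uniform integrability. For $p<0$, on the support of $\chi$,
\[
\det(1+\Theta)^{-1}\le\det\big(1+(\Sigma+\Gamma)^{-1}\big)\le e^{2\Lambda}.
\]
For $p\ge0$, Hadamard's inequality gives
\[
\widetilde\E\det(1+\Theta)^{2p}\le\widetilde\E\prod_i(1+t_i\Gamma_{ii})^{2p}\le\widetilde\E\prod_i(1+Ct_i)\le\widetilde\E\,e^{C\tr T}\le C .
\]
In both cases $\widetilde\E\,|\chi\det(1+\Theta)^p-1|\le C/\Lambda+o(1)$, with $C$ independent of $\Lambda$.

\medskip
We insert these two steps into eq.~(\ref{exact}) and let $\Lambda\to\infty$ last. The choice $h=1$ gives
\begin{equation}\label{Zred}
\cZ_N=(1+o(1))\,(N/s)^{ps}\,\cZ_{N,N-s}\,\cZ_s^G .
\end{equation}
Using this for general $h$, we arrive at
\begin{equation}\label{hred}
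\E_N\,h(\Sigma,\Gamma)=\E_{N-s}\big[1_\cG\,\widetilde\E h\big]+o(1).
\end{equation}

\subsection{The hard edge limit}

Consider the random entire function
\begin{equation}
\zeta_X(z)=\frac{\det(z+NXX^\dagger)}{\det(1+NXX^\dagger)}=\det\big(1+(z-1)G_X\big).
\end{equation}
It belongs to the space $\mathcal E$ of entire functions that equal $1$ at $z=1$ and have no zeros off $(-\infty,0]$. By Hurwitz's theorem $\mathcal E$ is closed under locally uniform convergence. Since $|\zeta_X(z)|\le e^{|z-1|S}$, the laws of $\zeta_X$ under $\Q_N$ are tight.

Let $Y\in\cG$ and let $z$ stay bounded. Then $\zeta_Y(z)=1+O(1/s)$ and
\[
R_Y(z)=P+zD\big(1+(z-1)D\big)^{-1}.
\]
The second term is $zD$ plus a function of $D$ whose modulus is at most $C\|D\|D$. Eq.~(\ref{Sdet}) therefore gives
\begin{equation}\label{zeta}
\zeta_X(z)=\zeta_Y(z)\,\frac{\det\big(1+(z-1)T+z\Theta+E_z\big)}{\det(1+\Theta)},\qquad
\|E_z\|_{\rm tr}\le C\|D\|\big(\tr T+\|\Theta\|_{\rm tr}\big).
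\end{equation}
We apply eq.~(\ref{hred}) to $h=\min(1,\|\Theta\|_{\rm tr})$ and to $h=\min(1,\tr T/t)$ with $t$ large. By eqs.~(\ref{Tb}) and (\ref{Theta}), under $\Q_N$ too $\|\Theta\|_{\rm tr}$ tends to zero and $\tr T$ stays bounded in probability. The map $A\mapsto\det(1+A)$ is Lipschitz on bounded sets in trace norm, uniformly in the dimension. Hence $\zeta_X(z)-\det(1+(z-1)T)$ tends to zero in probability, locally uniformly in $z$.

Let $\varphi$ be bounded and uniformly continuous on $\mathcal E$. One more use of eq.~(\ref{hred}), with $h$ the value of $\varphi$ at $z\mapsto\det(1+(z-1)T)$, yields
\begin{equation}\label{cauchy}
\lim_{s\to\infty}\limsup_{N\to\infty}\big|\E_N\varphi(\zeta)-\E_s^G\varphi(\zeta)\big|=0 .
\end{equation}
For Gaussian $\xi$ this shows that $\E^G_s\varphi(\zeta)$ is a Cauchy sequence. Together with tightness, it follows that $\zeta_X$ converges in law under $\Q_N$ to a limit that depends only on $\beta$, $\nu$ and $p$.

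Now we have
\begin{equation}
\cK_N/\cZ_N=\E_N\prod_j\zeta_X(z_j)^{\gamma_j},
\end{equation}
with the branch of $\log\zeta_X$ on the cut plane that vanishes at $1$. The product is a continuous function on $\mathcal E$. For $z$ in a compact subset of the cut plane and $0\le g\le1$ we have $|\log(1+(z-1)g)|\le Cg$. Together with $|\zeta_X(z)|\le e^{|z-1|S}$, this bounds the product by $e^{CS}$ on compact sets of allowed arguments. By eq.~(\ref{expS}) it is uniformly integrable, and so its mean converges. The means are analytic and locally bounded, so by Vitali's theorem the convergence is locally uniform. This proves the first part of Theorem~\ref{T1}.

To identify the limit for $\beta=2$ we may take Gaussian entries and distinct positive masses. The answer is that of \cite{SV,FA}, and we check it in our variables. Let $\pi_l$ be the monic orthogonal polynomials for the weight $\lambda^\nu e^{-\lambda}$ on $(0,\infty)$. By \cite{FS}, $\Delta_L(a)\Delta_M(b)\cK_N^G(a;b)$ is, up to a constant, the determinant with columns $l=N-M,\dots,N+L-1$ and with rows
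\begin{align*}
\pi_l(-y)&=(-1)^l(l+\nu)!\sum_r\binom lr\frac{y^r}{(\nu+r)!},&y&=a_i/N,\\
\int_0^\infty\frac{\pi_l(\lambda)\lambda^\nu e^{-\lambda}}{\lambda+y}\,d\lambda&=(-1)^l(l+\nu)!\int_0^\infty\frac{e^{-uy}u^l\,du}{(1+u)^{l+\nu+1}},&y&=b_i/N .
\end{align*}
We remove the common factor $(-1)^l(l+\nu)!$ and replace column $j=0,1,\dots$ by $N^j$ times the $j$-th forward difference in $l$. The bosonic rows are multiplied by $N^\nu$. With $u=Nt$, the entries converge to
\begin{align*}
\sum_{r\ge0}\frac{a^{r+j}}{r!\,(\nu+j+r)!}&=a^{(j-\nu)/2}I_{\nu+j}(2\sqrt a),\\
(-1)^j\int_0^\infty e^{-bt-1/t}\,t^{-\nu-j-1}dt&=2(-1)^jb^{(j+\nu)/2}K_{\nu+j}(2\sqrt b).
\end{align*}
Each of the two families is linearly independent, as its behavior at $a\to0$ or $b\to\infty$ shows. By Laplace expansion $\cD$ does not vanish identically. Since $\cK>0$ for positive masses, $\cD$ is a nonzero multiple of $\cK$ there, and by analyticity everywhere. The constant is fixed by $\cK(1,\dots,1)=1$. This completes the proof of Theorem~\ref{T1}.

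\subsection{The normalization}

We now assume $\E|\xi|^4<\infty$ and put $r=\max(p,2)$, so that $\E|\xi|^{2r}<\infty$. In view of eq.~(\ref{Zred}) we have to compute $\cZ_{N,N-s}$. We do so one row at a time. The fourth cumulant will appear multiplied by
\[
\sigma^2=k^{-2}\sum_aR_{aa}^2,\qquad\text{where } R=R_{X_m},\quad k=n-m,
\]
and we begin with the mean of this quantity.

\begin{lemma}\label{L5}
For small $\ep>0$ and $0\le m<N$, we have $\ 1/n\le\E_m\sigma^2\le(1+C\ep)/n+C_\ep k^{-3/2}$.
\end{lemma}

\begin{proof}
The lower bound follows from $\tr R\ge k$. For the upper bound we may take $N$ large, and we use $\sigma^2\le k^{-1}\max_aR_{aa}+k^{-2}S$. It suffices to show that
\begin{equation}\label{maxR}
\max_aR_{aa}\le(1+C\ep)\,k/n+k^{-1/2}\qquad\text{except with $\Q_m$-probability }C_\ep/k .
\end{equation}
For $k\le N^{\delta/4}$ this follows from eq.~(\ref{coltail}) with $u=\sqrt N$. For $m<\ep N$ it follows from $R_{aa}\le1$. In the remaining range put $w=k^{3/2}$ and $t=(1-3\ep)\sqrt k\,m/N$.

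We first show that $S(w)\ge t$ with high probability. Let $Y$ be $X_m$ without the row $x$. Call this row bad if
\[
\tr R_Y(w)\le k+1+\sqrt k\qquad\text{and}\qquad xR_Y(w)x^\dagger>(1+\ep)k .
\]
By Chebyshev's inequality this has $\Pb_x$-probability at most $C_\ep/k$. The same bound holds under $\Q_m$, by eq.~(\ref{rho}). Indeed, for $p\ge0$ we have $V^p\le C(1+|V-1|^r)$, and $\E_x|V-1|^r\le C/k$ by eq.~(\ref{MZ}). For $p<0$ we have $V^p\le2^q+N^C1_{V<1/2}$, and $\Pb_x(V<1/2)\le Ce^{-ck}$.

By Markov's inequality at most $\ep m$ rows are bad, except with probability $C_\ep/k$. In that case either $S(w)>\sqrt k$, or each of the other rows has
\[
G_{ii}(w)\ge\frac w{w+(1+\ep)Nk}\ge(1-2\ep)\frac{\sqrt k}N .
\]
Both alternatives imply $S(w)\ge t$.

Now let $Y$ be $X_m$ without the column $y$ of index $a$. Then $\tr G_Y(w)\ge S(w)$. Fix $Y$ with $\tr G_Y(w)\ge t$. Since $G_Y\ge G_Y(w)/w$, Lemma~\ref{L1}(a) shows that $y^\dagger G_Yy<(1-\ep)t/w$ has $\Pb_y$-probability at most $C_\ep e^{-c_\ep t}$. On this event $cN^{-2}\le V\le1$, so its conditional $\Q_m$-probability is at most $C_\ep N^Ce^{-c_\ep t}$. As $t\ge c\ep N^{\delta/8}$, we can sum over $a$. Off these events
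\[
R_{aa}^{-1}=1+Ny^\dagger G_Yy\ge1+(1-4\ep)m/k\ge(1-4\ep)n/k,
\]
which proves eq.~(\ref{maxR}).
\end{proof}

Let $m<N-s$, so that $k>s$. Let $x$ be the next row and put $u=(N^{-1}+xRx^\dagger)/k-1$. By Lemma~\ref{L4}(a) applied to $X_{m+1}$, we have $\Q_{m+1}(u<-3/4)\le Ce^{-ck}$. Eq.~(\ref{Sdet}) then gives
\begin{equation}\label{step}
\frac{\cZ_{N,m+1}}{(Nk)^p\cZ_{N,m}}=\big(1+O(e^{-ck})\big)\,\E_m\E_x\big[(1+u)^p1_{u\ge-3/4}\big].
\end{equation}
Define $\psi(u)=|u|^3$ for $|u|\le1$ and $\psi(u)=|u|^r$ otherwise. For $u>-1$,
\[
(1+u)^p1_{u\ge-3/4}=1+pu+\tfrac12p(p-1)u^2+O(\psi(u)).
\]
The form $xRx^\dagger$ has mean $k+S$ and variance $\frac2\beta\tr R^2+\kappa\sum_aR_{aa}^2$, where $k\le\tr R^2\le k+S$. By Lemma~\ref{L4}(a), $S$ is $O(1/k)$ in every $L^t$. Therefore
\[
\E_m\E_xu=O(k^{-2}),\qquad\E_m\E_xu^2=\frac2{\beta k}+\kappa\,\E_m\sigma^2+O(k^{-2}).
\]

To bound the remainder we write $|x_a|^2-1=\eta_a'+\eta_a''$ with both terms centered, $\eta'_a$ bounded and $\|\eta_a''\|_r\le\ep$. Put $u''=k^{-1}\sum_aR_{aa}\eta_a''$ and $u'=u-u''$. With $r'=\max(r,3)$, we have
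\[
\psi(u)\le C\psi(u')+C\psi(u'')\le C\big(|u'|^3+|u'|^{r'}\big)+C\big(|u''|^2+|u''|^r\big).
\]
By eq.~(\ref{MZ}) the first term has mean at most $C_\ep k^{-3/2}$, and the second at most $C\ep\,\E_m(\sigma^2+\sigma^r)$. Furthermore $\sigma^r\le\sigma^2+\sigma^{r'}$, and $\E_m\sigma^{r'}\le Ck^{-3/2}$ because $\sigma^2\le(k+S)/k^2$. With Lemma~\ref{L5}, eq.~(\ref{step}) becomes, for large $s$,
\begin{equation}
\log\frac{\cZ_{N,m+1}}{(Nk)^p\cZ_{N,m}}=\frac{p(p-1)}2\Big(\frac2{\beta k}+\frac\kappa n\Big)+O(\ep/n)+O_\ep(k^{-3/2}).
\end{equation}
We subtract the same equation for Gaussian entries, for which $\kappa=0$, and sum over $0\le m<N-s$. The terms in $1/k$ cancel, and the errors add up to $O(\ep)+O_\ep(s^{-1/2})$. Applying eq.~(\ref{Zred}) to both ensembles, we find
\[
\log(\cZ_N/\cZ_N^G)=\tfrac12\kappa p(p-1)+O(\ep)+o(1).
\]
The left side depends on neither $s$ nor $\ep$. This proves eq.~(\ref{norm}), and with Theorem~\ref{T1} the rest of Theorem~\ref{T2}.

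\section{Discussion}\label{con}

We have shown that the hard edge limit of normalized ratios of characteristic polynomials does not require invariance of the measure. For independent, identically distributed entries satisfying eq.~(\ref{xi}), it holds whenever the averages exist. In particular, finite variance is enough for any number of bosonic flavors. Because the convergence is locally uniform, it extends to all mass derivatives, and thus to the multi-point resolvents off the cut. When the fourth moment is finite, the only trace of the distribution in the leading asymptotics is the factor $e^{\kappa p(p-1)/2}$.

Our ensembles and the invariant ones of \cite{AF} have only the Gaussian case in common, so the two results together describe a larger universality class than either alone. It would be desirable to have one theorem covering a product measure multiplied by $\exp[-N\tr U(XX^\dagger/N)]$ with a general potential $U$. The conditional law of a row would then no longer obey eq.~(\ref{rho}).

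Other questions remain open here as well. The reduction of sect.~\ref{red} uses the exact kernel created by deleting rows, which has no counterpart at the soft edge. We have not treated complex entries with $0<|\E\xi^2|<1$, nor the normalization when the fourth moment is infinite, and we obtain no rate of convergence.

\begin{thebibliography}{99}
\bibitem{SV} K. Splittorff and J.J.M. Verbaarschot, Phys. Rev. Lett. 90 (2003) 041601.
\bibitem{FA} Y.V. Fyodorov and G. Akemann, JETP Lett. 77 (2003) 438.
\bibitem{AF} G. Akemann and Y.V. Fyodorov, \emph{Universal random matrix correlations of ratios of characteristic polynomials at the spectral edges}, hep-th/0304095.
\bibitem{FS} Y.V. Fyodorov and E. Strahov, J. Phys. A 36 (2003) 3203.
\bibitem{SF} E. Strahov and Y.V. Fyodorov, Commun. Math. Phys. 241 (2003) 343.
\bibitem{V} M. Vanlessen, Commun. Math. Phys. 253 (2005) 535.
\bibitem{BoS} A. Borodin and E. Strahov, Commun. Pure Appl. Math. 59 (2006) 161.
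\bibitem{BrS} J. Breuer and E. Strahov, \emph{A universality theorem for ratios of random characteristic polynomials}, arXiv:1201.0473.
\bibitem{ELW} B. Eichinger, M. Luki\'c and H. Woracek, \emph{Necessary and sufficient conditions for universality limits}, arXiv:2409.18045.
\bibitem{Ko} H. K\"osters, \emph{Characteristic polynomials of sample covariance matrices}, arXiv:0906.2763.
\bibitem{Sh} T. Shcherbina, \emph{On the correlation functions of the characteristic polynomials of the hermitian sample covariance ensemble}, arXiv:1105.3051.
\bibitem{Af} I. Afanasiev, \emph{On the correlation functions of the characteristic polynomials of non-Hermitian random matrices with independent entries}, arXiv:1902.09390.
\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: the distribution of the smallest singular values}, Geom. Funct. Anal. 20 (2010) 260.
\bibitem{CL} Z. Che and P. Lopatto, \emph{Universality of the least singular value for sparse random matrices}, Electron. J. Probab. 24 (2019).
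\bibitem{Vi} G. Vianna, \emph{Hard-edge determinant fields and second-moment universality for random matrix ratios}, arXiv:2608.27641.
\bibitem{PF} A.R. Polavarapu and M. Fernandez V, \emph{Intermediate singular values of random matrices under second-moment and anti-concentration assumptions}, arXiv:2608.30722.
\bibitem{Gi} V.L. Girko, \emph{Theory of Random Determinants}, Kluwer, 1990.
\bibitem{NV} H.H. Nguyen and V. Vu, Ann. Probab. 42 (2014) 146.
\bibitem{BPZ} Z. Bao, G. Pan and W. Zhou, Bernoulli 21 (2015) 1600.
\bibitem{dG} V.H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
\bibitem{Ta} M. Talagrand, Publ. Math. IH\'ES 81 (1995) 73.
\end{thebibliography}

\end{document}
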